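# A SHORT CONVERGENCE PROOF FOR THE LAWRENCE–TITS FEASIBLE SEQUENTIAL QUADRATIC PROGRAMMING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the two convergence theorems for the feasible SQP algorithm of Lawrence and Tits. For continuously differentiable data, linearly independent active constraint gradients, and bounded, uniformly positive definite Hessian estimates, every accumulation point is a KKT point. Convergence is two-step superlinear if, in addition, the data are twice continuously differentiable, some accumulation point satisfies second order sufficiency with strict complementarity, and the Hessian estimates satisfy Powell's projected condition. The proof uses neither sensitivity theory nor the convergence theory of standard SQP. The algorithm is unchanged, except that a misprint is corrected and an unspecified case is filled in, both as in the original analysis.

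## 1 Introduction

We are concerned with the problem

$$\min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m, \tag{P}$$

in the variable $x\in\mathbb R^n$. Write $g=(g_1,\dots,g_m)$, let $X$ be the feasible set, and put

$$I(x)\triangleq\{j\mid g_j(x)=0\},\qquad L(x,\lambda)\triangleq f(x)+\langle\lambda,g(x)\rangle .$$

Feasible Sequential Quadratic Programming (SQP) methods keep their iterates in $X$ and decrease $f$ at every step. Those of Panier and Tits [12, 13] tilt the SQP direction into $X$. They then bend it by a second order correction, following Mayne and Polak [9], so that unit steps are eventually accepted. Lawrence and Tits [8] obtain the tilted direction from a single quadratic program, of a type also used by Birge, Qi, and Wei [2]. They prove that their algorithm, **FSQP′**, converges globally and two-step superlinearly [8, Theorems 1 and 2].

The analysis in [8] compares the tilted direction with the standard SQP direction. It takes nineteen lemmas and a proposition, and it draws several steps from other papers. The final parts of the global convergence and unit step proofs come from [12], as does convergence of the whole sequence. The behavior of the standard SQP direction comes from [13], and that of the tilted subproblem from Robinson's perturbation theorem [17]. For the rate itself, the reader is asked to adapt the argument of Powell [15]. Qi and Wei [16] analyze the method of [13] under weaker assumptions, and later variants appear in, e.g., [7, 18]. Those papers treat different iterations, and we know of no simpler treatment of **FSQP′** than that of [8].

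Here both theorems are proved in full, including the imported steps, with six lemmas and a proposition. Three observations account for the saving.

- Near a non-KKT point, one fixed test vector bounds the search direction and the tilting parameter away from zero. Global convergence follows without taking limits of subproblems or multipliers.
- Near the solution, the auxiliary quantities can be estimated directly in terms of the computed direction. The standard SQP subproblem never has to be introduced.
- One estimate of the distance from the full-step trial point to the solution gives both the unit step and the rate.

The general devices are classical. Proving convergence by locally uniform decrease follows Polak [14], and Lemma 3 is a capture argument as in [1]. Separating tangential from normal errors is the usual source of two-step rates [15, 10, 3]. Deducing acceptance of a step from its accuracy is an idea found in Dennis and Moré [4] and Facchinei [5]; see also [6]. The estimate of the correction in Lemma 5 follows [12, 8]. What is new is the way these devices are applied to **FSQP′**, which removes most of the intermediate results.

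Section 2 recalls the algorithm and Section 3 contains the proofs. Section 4 comments on the hypotheses, and Section 5 concludes.

## 2 Algorithm

The assumptions are numbered as in [8].

**Assumption 1:** $X\neq\emptyset$.

**Assumption 2:** $f$ and $g$ are of class $C^1$ on $\mathbb R^n$.

**Assumption 3:** At each $x\in X$, the gradients $\nabla g_j(x)$, $j\in I(x)$, are linearly independent.

A point $x\in X$ is a *KKT point* if $\nabla_xL(x,\lambda)=0$ and $\langle\lambda,g(x)\rangle=0$ for some $\lambda\ge0$.

Iteration $k$ starts from $x_k\in X$, a symmetric positive definite matrix $H_k$, and a tilting parameter $\eta_k\ge0$. The pair $(d_k,\gamma_k)$ solves

$$\begin{array}{ll}\min&\frac12\langle d,H_kd\rangle+\gamma\\ \text{s.t.}&\langle\nabla f(x_k),d\rangle\le\gamma,\\ &g_j(x_k)+\langle\nabla g_j(x_k),d\rangle\le\eta_k\gamma,\quad j=1,\dots,m.\end{array}\qquad QP_k$$

Let $I_k\subseteq\{1,\dots,m\}$ index those of the last $m$ constraints that are active at $(d_k,\gamma_k)$. The correction is computed from

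$$\begin{array}{ll}\min&\frac12\langle d_k+d^{\rm C},H_k(d_k+d^{\rm C})\rangle+\langle\nabla f(x_k),d_k+d^{\rm C}\rangle\\ \text{s.t.}&g_j(x_k+d_k)+\langle\nabla g_j(x_k),d^{\rm C}\rangle=-\|d_k\|^\tau,\quad j\in I_k.\end{array}\qquad LS^{\rm C}_k$$

For $k\ge1$, the choice of $\eta_k$ involves

$$\begin{array}{ll}\min&\frac12\langle d^{\rm E},H_kd^{\rm E}\rangle+\langle\nabla f(x_k),d^{\rm E}\rangle\\ \text{s.t.}&g_j(x_k)+\langle\nabla g_j(x_k),d^{\rm E}\rangle=0,\quad j\in I_{k-1}.\end{array}\qquad LS^{\rm E}_k$$

**Algorithm FSQP′** [8]

*Parameters:* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$, $\tau\in(2,3)$, $\epsilon_\ell>0$, $0<\underline C\le\overline C$, $\bar D>0$.

*Data:* $x_0\in X$, $H_0$ symmetric positive definite, $\eta_0>0$. Repeat the following for $k=0,1,\dots$

*Step 1 - Search arc.* Solve $QP_k$, and stop if $d_k=0$. Let $d_k^{\rm C}$ be the solution of $LS_k^{\rm C}$ if there is one of norm at most $\|d_k\|$. Otherwise let $d_k^{\rm C}=0$.

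*Step 2 - Arc search.* With $x_k(t)\triangleq x_k+td_k+t^2d_k^{\rm C}$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$x_k(t)\in X,\qquad f(x_k(t))\le f(x_k)+\alpha t\langle\nabla f(x_k),d_k\rangle .$$

*Step 3 - Updates.* Put $x_{k+1}=x_k(t_k)$. Choose $H_{k+1}$ symmetric positive definite and $C_{k+1}\in[\underline C,\overline C]$.

- (a) If $\|d_k\|<\epsilon_\ell$, and $LS^{\rm E}_{k+1}$ has a unique solution $d^{\rm E}_{k+1}$ and a unique multiplier $\lambda^{\rm E}_{k+1}$, with $\|d^{\rm E}_{k+1}\|\le\bar D$ and $\lambda^{\rm E}_{k+1}\ge0$, put $\eta_{k+1}=C_{k+1}\|d^{\rm E}_{k+1}\|^2$.
- (b) Otherwise put $\eta_{k+1}=C_{k+1}\min\{\|d_k\|,\epsilon_\ell\}^2$.

In two places this statement follows the proofs in [8] rather than its displays. The factor $\frac12$ in $LS^{\rm C}_k$ is missing from the displayed subproblem, but is used in the proof of [8, Lemma 18]. Also, no value of $\eta_{k+1}$ is explicitly assigned when $\|d_k\|<\epsilon_\ell$ and the unique solvability test fails. We include that case in (b), consistently with the proof of [8, Lemma 4]. See Section 4 for both points.

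## 3 Convergence Analysis

Beyond calculus and linear algebra, we use three textbook facts (see, e.g., [1] and [11, Chapter 12]).

**F1.** A point $p$ minimizes a convex quadratic $q$ over a polyhedron if and only if it satisfies the KKT conditions. In that case $\langle\nabla q(p),p'-p\rangle\ge0$ for all feasible $p'$.

**F2** (Farkas' lemma). If $x\in X$ is not a KKT point, there is $u$ with $\langle\nabla f(x),u\rangle<0$ and $\langle\nabla g_j(x),u\rangle\le0$ for all $j\in I(x)$.

**F3.** For $C^2$ data, a point satisfying the second order sufficiency conditions, as spelled out in Assumption 5, is a strict local minimizer of (P).

### 3.1 Global Convergence

**Assumption 4:** There are $\sigma_1,\sigma_2>0$ such that the eigenvalues of every $H_k$ lie in $[\sigma_1,\sigma_2]$.

By Step 3, we always have $0\le\eta_k\le\bar\eta\triangleq\max\{\eta_0,\overline C\bar D^2,\overline C\epsilon_\ell^2\}$.

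**Lemma 1.** *Let Assumptions 1–4 hold. Then $QP_k$ has a unique solution and, for every $\lambda\ge0$,*

$$\langle\nabla_xL(x_k,\lambda),d_k\rangle+\langle\lambda,g(x_k)\rangle\ \le\ \langle\nabla f(x_k),d_k\rangle\ \le\ \gamma_k\ \le\ -\sigma_1\|d_k\|^2. \tag{1}$$

*In particular, $\|d_k\|\le\|\nabla f(x_k)\|/\sigma_1$ and $|\gamma_k|\le\|\nabla f(x_k)\|\,\|d_k\|$. If $x_k$ is a KKT point, then $d_k=0$.*

*Proof.* The point $(0,0)$ is feasible, and the first constraint makes the feasible sublevel sets compact. So a solution exists. Strict convexity in $d$ determines $d_k$, and the optimal value then determines $\gamma_k$.

Applying F1 with the test point $(0,0)$ gives $\gamma_k\le-\langle d_k,H_kd_k\rangle$, hence the last inequality in (1). The middle one is a constraint. The first holds because $g_j(x_k)+\langle\nabla g_j(x_k),d_k\rangle\le\eta_k\gamma_k\le0$ for all $j$. The remaining claims follow from (1), whose left side vanishes at a KKT pair. □

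**Lemma 2.** *Let Assumptions 1–4 hold, and let $\bar x\in X$ not be a KKT point. There are $r,\delta>0$ such that, whenever $\|x_k-\bar x\|\le r$, we have $d_k\ne0$, the arc search terminates, and $f(x_{k+1})\le f(x_k)-\delta$.*

*Proof.* Take $u$ from F2 at $\bar x$. By Assumption 3 there is $w$ with $\langle\nabla g_j(\bar x),w\rangle<0$ for all $j\in I(\bar x)$. Fix $\varepsilon>0$ with $\langle\nabla f(\bar x),u+\varepsilon w\rangle<0$. A small positive multiple $v$ of $u+\varepsilon w$ satisfies $g_j(\bar x)+\langle\nabla g_j(\bar x),v\rangle<0$ for every $j$. By continuity, there are $c,r>0$ such that

$$\langle\nabla f(x),v\rangle\le-c,\qquad g_j(x)+\langle\nabla g_j(x),v\rangle\le-\bar\eta c,\quad j=1,\dots,m, \tag{2}$$

on the closed ball $B$ of radius $2r$ about $\bar x$. Put $b=\sigma_2\|v\|+\max_B\|\nabla f\|$.

Let $x_k\in B$. By (2), $(v,-c)$ is feasible for $QP_k$, so F1 and (1) give

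$$c\le\langle H_kd_k,v-d_k\rangle-\gamma_k\le\langle H_kd_k,v\rangle-\langle\nabla f(x_k),d_k\rangle\le b\|d_k\|. \tag{3}$$

If $\eta_k$ was set by rule (a), the optimality conditions of $LS_k^{\rm E}$ and (2) give

$$\langle H_kd_k^{\rm E}+\nabla f(x_k),v-d_k^{\rm E}\rangle=-\sum_{j\in I_{k-1}}\lambda_k^{{\rm E},j}\big(g_j(x_k)+\langle\nabla g_j(x_k),v\rangle\big)\ge0 .$$

In that case we likewise have $c\le\langle H_kd_k^{\rm E},v\rangle-\langle\nabla f(x_k),d_k^{\rm E}\rangle\le b\|d_k^{\rm E}\|$.

Now let $\|x_k-\bar x\|\le r$. If $k\ge1$, then either $x_{k-1}\in B$, so that $\|d_{k-1}\|\ge c/b$ by (3), or $r<\|x_k-x_{k-1}\|\le2\|d_{k-1}\|$. Therefore, however $\eta_k$ was set,

$$\eta_k\ge\underline\eta\triangleq\min\big\{\eta_0,\ \underline C\min\{c/b,\,r/2,\,\epsilon_\ell\}^2\big\}>0 .$$

By (1) and (3), also $\gamma_k\le-\kappa$, where $\kappa\triangleq\sigma_1(c/b)^2$.

We have $\|d_k^{\rm C}\|\le\|d_k\|\le b/\sigma_1$, and the gradients are uniformly continuous on bounded sets. Thus, as $t\downarrow0$, uniformly over the iterations in question,

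$$f(x_k(t))-f(x_k)-\alpha t\langle\nabla f(x_k),d_k\rangle\le-(1-\alpha)\kappa t+o(t),$$

$$g_j(x_k(t))\le(1-t)g_j(x_k)+t\eta_k\gamma_k+o(t)\le-\underline\eta\kappa t+o(t).$$

Both tests of Step 2 therefore hold on a fixed interval $(0,\bar t\,]$ with $\bar t\le1$. Hence $t_k\ge\beta\bar t$, and we may take $\delta=\alpha\beta\bar t\kappa$. □

**Theorem 1.** *Under Assumptions 1–4, Algorithm **FSQP′** is well defined. Either it stops at a KKT point of (P), or it generates an infinite sequence whose accumulation points are all KKT points of (P).*

*Proof.* If $x_k$ is a KKT point, the algorithm stops, by Lemma 1. If not, Lemma 2 with $\bar x=x_k$ shows that the iteration is completed and decreases $f$.

Let $\bar x$ be an accumulation point of an infinite run. Then $\bar x\in X$ and, by monotonicity, $f(x_k)\to f(\bar x)$. If $\bar x$ were not a KKT point, Lemma 2 would give $f(x_{k+1})\le f(x_k)-\delta$ infinitely often, which is impossible. □

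### 3.2 Local Convergence

From now on the run is infinite. The next assumption is weaker than its counterpart in [8], which requires $C^3$ data.

**Assumption 2′:** $f$ and $g$ are of class $C^2$ on $\mathbb R^n$.

**Assumption 5:** Some accumulation point $x^*$ of $\{x_k\}$ is a KKT point whose multiplier $\lambda^*$ has these two properties:

- $\lambda^{*,j}>0$ for all $j\in I(x^*)$;
- $W\triangleq\nabla^2_{xx}L(x^*,\lambda^*)$ is positive definite on $\{u\mid\langle\nabla g_j(x^*),u\rangle=0,\ j\in I(x^*)\}$.

Write $A=I(x^*)$, $g_A=(g_j)_{j\in A}$, and $L^*=L(\cdot,\lambda^*)$. Thus $g_A(x^*)=0$ and $\nabla L^*(x^*)=0$. Let $R_k$ be the matrix with columns $\nabla g_j(x_k)$, $j\in A$, and let $P_k$ be the orthogonal projection onto $\ker R_k^T$. If $A=\emptyset$, then $P_k$ is the identity and terms indexed by $A$ are absent. A vector of ones is denoted by $\mathbf 1$.

**Lemma 3.** *Let Assumptions 1, 2′, and 3–5 hold. Then $x_k\to x^*$ and $d_k\to0$.*

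*Proof.* By F3 there is a closed ball $B$ about $x^*$ such that $x^*$ is the only minimizer of $f$ on $X\cap B$. The set $\mathcal K=\{k\mid x_k\in B\}$ is infinite. Since $f(x_k)\to f(x^*)$, compactness gives $x_k\to x^*$ along $\mathcal K$.

Along $\mathcal K$ the $d_k$ are bounded, so the left side of (1), with $\lambda=\lambda^*$, tends to zero. Hence $d_k\to0$ along $\mathcal K$. Since $\|x_{k+1}-x_k\|\le2\|d_k\|$, every large $k\in\mathcal K$ has $k+1\in\mathcal K$. So $\mathcal K$ contains all large integers. □

The following standard bound is the only stability result we need.

**Lemma 4.** *Let Assumptions 1, 2′, and 3–5 hold. There is a constant $K$ such that, for all large $k$, for $M\in\{H_k,W\}$, and for all $u,y$,*

$$\|u\|+\|y\|\le K\big(\|Mu+R_ky\|+\|R_k^Tu\|\big). \tag{4}$$

*Proof.* Otherwise, normalizing and passing to a subsequence, we obtain $(u,y)\neq0$ with $Mu+Ry=0$ and $R^Tu=0$. Here $R=\lim R_k$, and $M$ is either positive definite or equal to $W$. Then $\langle u,Mu\rangle=0$ with $R^Tu=0$, so $u=0$. Assumption 3 now gives $y=0$, a contradiction. □

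Denote the full-step trial point by

$$z_k\triangleq x_k+d_k+d_k^{\rm C}.$$

By Lemma 3, $z_k\to x^*$. By Lemma 1, $\gamma_k=O(\|d_k\|)$.

**Lemma 5.** *Let Assumptions 1, 2′, and 3–5 hold. For all large $k$, $I_k=A$ and $d_k^{\rm C}$ solves $LS_k^{\rm C}$. Moreover,*

$$\eta_k=O(\|d_k\|^2),\qquad d_k^{\rm C}=O(\|d_k\|^2),\qquad g_A(z_k)=-\|d_k\|^\tau\mathbf 1+O(\|d_k\|^3). \tag{5}$$

*Proof.* Take $k$ large throughout. We apply (4), with $M=H_k$, once to each subproblem.

*(i) The problem $QP_k$.* Since $d_k\to0$ and $\eta_k\gamma_k\to0$, we have $I_k\subseteq A$. We may therefore index all constraint multipliers by $A$. By F1 there are $\mu_k\ge0$ and $\lambda_k\ge0$ with

$$H_kd_k+\mu_k\nabla f(x_k)+R_k\lambda_k=0,\qquad\mu_k+\eta_k\langle\mathbf 1,\lambda_k\rangle=1. \tag{6}$$

Thus $\mu_k\le1$, and

$$H_kd_k+R_k(\lambda_k-\mu_k\lambda^*)=-\mu_k\nabla L^*(x_k)\to0,\qquad R_k^Td_k\to0 .$$

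By (4), $\lambda_k-\mu_k\lambda^*\to0$. The second equation in (6) now reads $\mu_k(1+\eta_k\langle\mathbf 1,\lambda^*\rangle)=1+o(1)$. As $\eta_k\le\bar\eta$, it follows that $\mu_k$ is bounded away from zero, and so $\lambda_k/\mu_k\to\lambda^*$. All components of $\lambda_k$ are then positive. Complementary slackness gives $I_k=A$, that is,

$$g_A(x_k)+R_k^Td_k=\eta_k\gamma_k\mathbf 1. \tag{7}$$

Since $I_{k-1}=I_k=A$, (4) shows that the square linear KKT systems of $LS_k^{\rm E}$ and $LS_k^{\rm C}$ are nonsingular. Both problems therefore have a unique solution and multiplier.

*(ii) The problem $LS_k^{\rm E}$.* Its optimality conditions, with (6) and (7), give

$$H_kd_k^{\rm E}+R_k(\lambda_k^{\rm E}-\lambda_k/\mu_k)=H_kd_k/\mu_k,\qquad R_k^Td_k^{\rm E}=R_k^Td_k-\eta_k\gamma_k\mathbf 1 .$$

Both right sides are $O(\|d_k\|)$. By (4), $d_k^{\rm E}=O(\|d_k\|)$ and $\lambda_k^{\rm E}\to\lambda^*>0$. Since also $d_{k-1}\to0$, rule (a) eventually always applies. Hence $\eta_k=O(\|d_k\|^2)$ and, by (6), $1-\mu_k=O(\|d_k\|^2)$.

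*(iii) The problem $LS_k^{\rm C}$.* Let $p_k$ be its solution and $\lambda_k^{\rm C}$ its multiplier. Its optimality conditions and (6) give

$$H_kp_k+R_k(\lambda_k^{\rm C}-\lambda_k)=(\mu_k-1)\nabla f(x_k),\qquad R_k^Tp_k=-g_A(x_k+d_k)-\|d_k\|^\tau\mathbf 1 .$$

By (7), $g_A(x_k+d_k)=\eta_k\gamma_k\mathbf 1+O(\|d_k\|^2)$. So both right sides are $O(\|d_k\|^2)$, and (4) gives $p_k=O(\|d_k\|^2)$. Step 1 therefore sets $d_k^{\rm C}=p_k$. Finally, since the gradients are locally Lipschitz,

$$g_A(z_k)=g_A(x_k+d_k)+R_k^Td_k^{\rm C}+O(\|d_k\|\,\|d_k^{\rm C}\|)=-\|d_k\|^\tau\mathbf 1+O(\|d_k\|^3).\qquad\square$$

The last assumption is Powell's projected condition. It enters the analysis only through the next lemma.

**Assumption 6:** $\|P_k(H_k-W)P_kd_k\|=o(\|d_k\|)$.

**Lemma 6.** *Let Assumptions 1, 2′, and 3–6 hold. Then*

$$\|z_k-x^*\|=O(\|g_A(x_k)\|)+o(\|d_k\|). \tag{8}$$

*Proof.* Put $u_k=z_k-x^*$. Expansion about $x^*$ gives

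$$Wu_k=\nabla L^*(z_k)+o(\|u_k\|),\qquad R_k^Tu_k=g_A(z_k)+o(\|u_k\|).$$

Apply (4) with $M=W$, choosing $y$ so that $Wu_k+R_ky=P_kWu_k$. Absorbing the $o(\|u_k\|)$ terms, we get

$$\|u_k\|=O\big(\|P_k\nabla L^*(z_k)\|+\|g_A(z_k)\|\big).$$

The second term is $o(\|d_k\|)$ by (5). For the first, $P_kR_k=0$ and the optimality conditions of $LS_k^{\rm C}$ give

$$P_k\nabla L^*(x_k)=P_k\nabla f(x_k)=-P_kH_k(d_k+d_k^{\rm C}).$$

Since $d_k^{\rm C}=O(\|d_k\|^2)$ and $\nabla L^*(z_k)=\nabla L^*(x_k)+Wd_k+o(\|d_k\|)$, it follows that

$$P_k\nabla L^*(z_k)=P_k(W-H_k)d_k+o(\|d_k\|). \tag{9}$$

Split $d_k$ into $P_kd_k$ and $d_k-P_kd_k$. The first part contributes $o(\|d_k\|)$ to (9), by Assumption 6. By (7) and (5), the second part is

$$R_k(R_k^TR_k)^{-1}R_k^Td_k=O(\|g_A(x_k)\|)+O(\|d_k\|^3).$$

As the $H_k$ are bounded, (8) follows. □

**Proposition 1.** *Let Assumptions 1, 2′, and 3–6 hold. Then $x_{k+1}=z_k$, with $t_k=1$, for all large $k$.*

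*Proof.* For large $k$ we have $z_k\in X$. Indeed, the constraints in $A$ hold by (5), because $\tau<3$, and the others hold because $z_k\to x^*$.

Since $\nabla^2L^*$ is continuous at $x^*$, the trapezoidal rule gives

$$L^*(z_k)-L^*(x_k)=\tfrac12\langle\nabla L^*(x_k)+\nabla L^*(z_k),\,d_k+d_k^{\rm C}\rangle+o(\|d_k\|^2).$$

Here $\langle\nabla L^*(x_k),d_k^{\rm C}\rangle=o(\|d_k\|^2)$, by (5) and $\nabla L^*(x_k)\to0$. The vector $\nabla L^*(z_k)=O(\|z_k-x^*\|)$ is bounded by (8). Also $f=L^*-\langle\lambda^*,g\rangle$, and $\langle\lambda^*,g(z_k)\rangle=o(\|d_k\|^2)$ by (5), because $\tau>2$. Therefore

$$\begin{aligned}f(z_k)-f(x_k)={}&\tfrac12\Big[\langle\nabla L^*(x_k),d_k\rangle+\langle\lambda^*,g(x_k)\rangle\Big]\\&+\Big[\tfrac12\langle\lambda^*,g(x_k)\rangle+O(\|d_k\|\,\|g_A(x_k)\|)\Big]+o(\|d_k\|^2).\end{aligned}$$

The first bracket is at most $\langle\nabla f(x_k),d_k\rangle$, by (1). The second is nonpositive for large $k$, since $d_k\to0$ and $\langle\lambda^*,g(x_k)\rangle=-\sum_{j\in A}\lambda^{*,j}|g_j(x_k)|$ with positive weights. Using (1) again,

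$$f(z_k)-f(x_k)-\alpha\langle\nabla f(x_k),d_k\rangle\le-(\tfrac12-\alpha)\sigma_1\|d_k\|^2+o(\|d_k\|^2),$$

which is negative for large $k$. □

**Theorem 2.** *Under Assumptions 1, 2′, and 3–6, the iterates of Algorithm **FSQP′** converge to $x^*$, and*

$$\lim_{k\to\infty}\frac{\|x_{k+2}-x^*\|}{\|x_k-x^*\|}=0 .$$

*Proof.* Put $e_k=\|x_k-x^*\|$. Then $e_k\to0$ by Lemma 3, and $e_k>0$ because the algorithm would stop at $x^*$. By Proposition 1 and (5), for large $k$,

$$\|d_k\|\le2\|x_{k+1}-x_k\|\le2(e_k+e_{k+1}).$$

Substituting this in (8) and absorbing the term $o(e_{k+1})$ gives

$$e_{k+1}=O(\|g_A(x_k)\|)+o(e_k). \tag{10}$$

Since $g_A(x_k)=O(e_k)$, we obtain $e_{k+1}=O(e_k)$ and hence $\|d_k\|=O(e_k)$. Then $g_A(x_{k+1})=O(e_k^\tau)$ by (5). Now (10), at index $k+1$, yields

$$e_{k+2}=O(e_k^\tau)+o(e_{k+1})=o(e_k).\qquad\square$$

## 4 Discussion

In Section 3.1, Assumption 3 serves only to produce the vector $w$ in Lemma 2. The existence of such a vector is the Mangasarian–Fromovitz constraint qualification. Theorem 1 therefore remains true when Assumption 3 is replaced by that condition at every point of $X$. Our proof of Theorem 2 does use linear independence and strict complementarity.

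The one-step rate mentioned at the end of Section 3 of [8] follows from the same proof. Replace Assumption 6 by $\|P_k(H_k-W)d_k\|=o(\|d_k\|)$. Then (9) gives (8) without its first term. Proposition 1 is unaffected, and (10) becomes $e_{k+1}=o(e_k)$.

We return to the two conventions of Section 2. When $LS^{\rm E}_{k+1}$ fails the unique solvability test, the other fallback value appearing in [8], $C_{k+1}\epsilon_\ell^2$, would serve equally well. It respects the bounds $\underline\eta$ and $\bar\eta$, and by the proof of Lemma 5 the case occurs only finitely often in the local analysis.

The factor $\frac12$ in $LS_k^{\rm C}$, by contrast, is necessary. Take $n=m=1$, $f(x)=x^2/2$, $g_1\equiv-1$, $H_k=1$, $\alpha\le3/8$, and a small $x_0\ne0$. Without the factor, $d_k=-x_k$, $d_k^{\rm C}=x_k/2$, and $t_k=1$. Thus $x_{k+1}=x_k/2$, although all the assumptions hold.

## 5 Conclusions

Both convergence theorems of Lawrence and Tits have been proved under their hypotheses, with $C^2$ data sufficing for the local result. Global convergence comes from testing the subproblems against one fixed vector. The local result comes from inequality (1), the linear bound (4), and the trial point estimate (8). As in [8], Assumptions 4 and 6 are hypotheses on the matrices $H_k$, and we do not claim them for any particular quasi-Newton update.

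## References

[1] D. P. Bertsekas. *Nonlinear Programming*, 2nd ed. Athena Scientific, 1999.

[2] J. R. Birge, L. Qi, and Z. Wei. A variant of the Topkis–Veinott method for solving inequality constrained optimization problems. *Appl. Math. Optim.*, 41:309–330, 2000.

[3] R. H. Byrd and J. Nocedal. An analysis of reduced Hessian methods for constrained optimization. *Math. Programming*, 49:285–323, 1991.

[4] J. E. Dennis and J. J. Moré. Quasi-Newton methods, motivation and theory. *SIAM Review*, 19:46–89, 1977.

[5] F. Facchinei. Minimization of SC¹ functions and the Maratos effect. *Oper. Res. Lett.*, 17:131–137, 1995.

[6] A. F. Izmailov and M. V. Solodov. *Newton-Type Methods for Optimization and Variational Problems*. Springer, 2014.

[7] C.-H. Guo, Y.-Q. Bai, and J.-B. Jian. An improved sequential quadratic programming algorithm for solving general nonlinear programming problems. arXiv:1206.3359, 2012.

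[8] C. T. Lawrence and A. L. Tits. A computationally efficient feasible sequential quadratic programming algorithm. *SIAM J. Optim.*, 11:1092–1118, 2001. Numbering and textual remarks refer to the manuscript of October 7, 2000.

[9] D. Q. Mayne and E. Polak. A superlinearly convergent algorithm for constrained optimization problems. *Math. Programming Study*, 16:45–61, 1982.

[10] J. Nocedal and M. L. Overton. Projected Hessian updating algorithms for nonlinearly constrained optimization. *SIAM J. Numer. Anal.*, 22:821–850, 1985.

[11] J. Nocedal and S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

[12] E. R. Panier and A. L. Tits. A superlinearly convergent feasible method for the solution of inequality constrained optimization problems. *SIAM J. Control Optim.*, 25:934–950, 1987.

[13] E. R. Panier and A. L. Tits. On combining feasibility, descent and superlinear convergence in inequality constrained optimization. *Math. Programming*, 59:261–276, 1993.

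[14] E. Polak. *Computational Methods in Optimization*. Academic Press, 1971.

[15] M. J. D. Powell. The convergence of variable metric methods for nonlinearly constrained optimization calculations. In *Nonlinear Programming 3*, pages 27–63. Academic Press, 1978.

[16] L. Qi and Z. Wei. On the constant positive linear dependence condition and its application to SQP methods. *SIAM J. Optim.*, 10:963–981, 2000.

[17] S. M. Robinson. Perturbed Kuhn–Tucker points and rates of convergence for a class of nonlinear-programming algorithms. *Math. Programming*, 7:1–16, 1974.

[18] Z. Zhu, K. Zhang, and J. Jian. An improved SQP algorithm for inequality constrained optimization. *Math. Methods Oper. Res.*, 58:271–282, 2003.
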